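# Minimax Rates for One-Shot Merging of Minimum-Norm Interpolators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing risk bounds for merging separately trained models concern particular rules, mostly weighted averages. We determine the best risk attainable by any rule that merges $m$ minimum-norm interpolators, each fitted to $n$ samples of a Gaussian linear model with a power-law spectrum. Suppose that one noiseless model has risk $n^{-\alpha}$. For $m\le n$, no linear combination of the models, and no rule ignorant of the covariance, improves this order in the worst case. If the covariance is known, the minimax risk is $n^{-\alpha}m^{-\alpha/(\alpha+1)}$ up to $m=n^{1+1/\alpha}$, and we also find its exact order for all larger $m$. With label noise of variance at least $n^{-\alpha}$, merging attains the rate of the pooled data for every $m$. The lower bounds rest on an exact likelihood for the trained interpolator.

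## 1. Introduction

Models trained on separate data are often combined by operating on their weights alone. Weight averaging [19], rescaled sums of weight updates [8] and coordinatewise rules [20] are all in use. Experiments with language models report that the loss approaches a positive floor as more models are added [18]. This leaves open whether such a floor comes from the rules or from a lack of information in the weights.

We study this question in overparameterized linear regression. Each of $m$ machines holds $n$ independent copies of $(X,Y)$, where $X$ takes values in an infinite-dimensional Hilbert space. Gradient descent on the squared loss, started at zero, converges on machine $j$ to
$$
b^{(j)}=\operatorname{argmin}\{\|\beta\|:\ \langle\beta,X\rangle=Y\text{ for every sample }(X,Y)\text{ of machine }j\}.\tag{1.1}
$$
The data are then discarded. A *merging rule* is any measurable map from $(b^{(1)},\dots,b^{(m)})$ to a single predictor.

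The theory of one-shot distributed regression mainly analyzes averages. Averages of suitably regularized estimators are rate-optimal at a fixed noise level when there are not too many machines [21, 11, 12]. Averages of interpolators are studied in [13, 15], and optimally weighted averages of ridge estimators in [5]. These results do not bound what an arbitrary rule can extract from the models (1.1). The usual lower bound, which gives the learner all $N=nm$ samples, turns out to be far too small when the noise is low. To our knowledge, the minimax risk of merging has not been determined before.

We determine it up to constants for all $m$ in the noiseless model, and for all noise levels $\sigma\le1$ when $m\le n^{1+1/\alpha}$. In the latter range it is
$$
\Big(\frac{\sigma^2+n^{-\alpha}}{N}\Big)^{\alpha/(\alpha+1)}.
$$
Optimal merging therefore behaves like pooling the data after adding label noise equal to the risk of one model. Without noise, $m$ models are worth $nm^{1/(\alpha+1)}$ samples. This gain requires information on the covariates: without it, up to $n$ models are worth only $O(n)$ samples. Beyond $n^{1+1/\alpha}$ models the rate changes, because the norm of each interpolator supplies one exact linear equation for the target.

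Section 2 fixes notation. Section 3 states the results, and Section 4 relates them to earlier work. Section 5 contains the proofs. The Appendix lists the published inequalities that they use.

## 2. Preliminaries

Let $X$ be centered Gaussian with an injective covariance operator $\Sigma$, whose eigenvalues are $\mu_1\ge\mu_2\ge\cdots$. We identify the Hilbert space with $\ell^2$ through the eigenbasis $(e_k)$ and write
$$
X=(\sqrt{\mu_k}\,\xi_k)_{k\ge1},\qquad Y=\sum_{k\ge1}f_k\xi_k+\sigma\xi_0,
$$
where $\xi_0,\xi_1,\dots$ are independent standard normal variables and $f\in\ell^2$. A linear target $\langle\beta_0,X\rangle$ corresponds to $f=\Sigma^{1/2}\beta_0$. The excess risk of $\beta\in\ell^2$ is
$$
\mathcal E(\beta)=\|\Sigma^{1/2}\beta-f\|^2 .
$$

Consider one machine, and let $z_k\in\mathbb R^n$ collect its $n$ values of $\xi_k$. We treat the noise as a coordinate with index $0$ and eigenvalue $\mu_0=0$, and put $f^\sigma=(\sigma,f_1,f_2,\dots)$. Other sequences indexed from $1$ are extended by zero. For square-summable $h,g$, define
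$$
z(h)=\sum_{k\ge0}h_kz_k,\qquad A=\sum_{k\ge1}\mu_kz_kz_k^\top,\qquad B(h,g)=z(h)^\top A^{-1}z(g),\qquad B_{kl}=B(e_k,e_l).
$$
The label vector is $y=z(f^\sigma)$, and $A$ is the Gram matrix of the inputs. With $w=A^{-1}y$, the solution of (1.1) has coordinates $b_k=\sqrt{\mu_k}\,z_k^\top w$. Hence
$$
b_k=\sqrt{\mu_k}\,B(e_k,f^\sigma),\qquad \|b\|^2=B(f^\sigma,f^\sigma).\tag{2.1}
$$
We also use the polar form
$$
b=t\,\Sigma^{1/2}\zeta,\qquad t=\|w\|,\qquad \zeta_k=z_k^\top w/t\quad(k\ge1).\tag{2.2}
$$
Changing the sign of a column $z_k$ preserves $A$, so $\mathbb EB_{kl}=0$ for $k\ne l$. It follows that
$$
\mathbb E[\sqrt{\mu_k}\,b_k]=q_kf_k,\qquad q_k:=\mu_k\mathbb EB_{kk}.
$$
The shrinkage factors $q_k$ depend only on $\Sigma$ and $n$. Finally, set
$$
\lambda=\mu_n,\qquad\gamma_k=\frac{\lambda}{\lambda+\mu_k},\qquad\|h\|_\gamma^2=\sum_{k\ge0}\gamma_k^2h_k^2 .
$$

## 3. Main Results

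We begin with a lower bound for all rules and then give rules that attain it. The last subsection treats rules that do not know the covariance.

### 3.1 Minimax Lower Bound

Two assumptions are in force throughout.

**Assumption 1 (eigenvalue decay).** There are $a>1$ and $c_1,c_2>0$ such that $c_1k^{-a}\le\mu_k\le c_2k^{-a}$ for all $k\ge1$.

**Assumption 2 (target and noise).** We have $0\le\sigma\le1$ and, for some $0<\alpha\le2a$,
$$
f\in\mathcal F:=\Big\{f:\ \|f\|_\alpha^2:=\sum_{k\ge1}k^\alpha f_k^2\le1\Big\}.
$$

We always take $n\ge n_0$. The threshold $n_0$ and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $(a,\alpha,c_1,c_2)$. Write
$$
\nu_n^2=\sigma^2+n^{-\alpha},\qquad\nu_m^2=\sigma^2+m^{-\alpha},\qquad m_*=n^{1+1/\alpha}.
$$
The minimax risk of merging is
$$
\mathcal M(n,m,\sigma)=\inf_{\hat\beta}\sup_{f\in\mathcal F}\mathbb E\,\mathcal E\big(\hat\beta(b^{(1)},\dots,b^{(m)})\big),
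$$
where the rule may depend on $\Sigma$, $\alpha$ and $\sigma$.

**Theorem 1 (minimax lower bound).** *For all integers $m,D\ge1$,*
$$
\mathcal M(n,m,\sigma)\gtrsim\frac{D}{D^{\alpha+1}+N/\nu_n^2+m\min\{1,D/n\}^{2a}/\nu_m^2}.\tag{3.1}
$$

The three terms in the denominator measure the information about one coordinate of $f$. They come from the class $\mathcal F$, from the mean of the models, and from the $m$ norm identities in (2.1).

### 3.2 Upper Bound at an Arbitrary Noise Level

Our first rule averages the models, undoes their shrinkage and truncates. With $D=\lceil(N/\nu_n^2)^{1/(\alpha+1)}\rceil$, let
$$
\hat\beta_k=\frac1{mq_k}\sum_{j=1}^mb_k^{(j)}\quad(k\le D),\qquad\hat\beta_k=0\quad(k>D).\tag{3.2}
$$

**Theorem 2 (upper bound I).** *For all $m\ge1$, the rule (3.2) satisfies*
$$
\sup_{f\in\mathcal F}\mathbb E\,\mathcal E(\hat\beta)\lesssim(\nu_n^2/N)^{\alpha/(\alpha+1)}.
$$
*The plain average $\bar b=m^{-1}\sum_jb^{(j)}$ satisfies $\sup_{f\in\mathcal F}\mathbb E\,\mathcal E(\bar b)\lesssim n^{-\alpha}+\sigma^2/m$.*

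**Corollary 1.** *If $m\le m_*$ or $\sigma^2\ge n^{-\alpha-1}$, then*
$$
\mathcal M(n,m,\sigma)\asymp\Big(\frac{\sigma^2+n^{-\alpha}}N\Big)^{\alpha/(\alpha+1)}.
$$

By the standard Assouad argument [17], no estimator based on all $N$ samples improves on $(\sigma^2/N)^{\alpha/(\alpha+1)}$. Merging thus loses only a constant factor whenever $\sigma^2\ge n^{-\alpha}$, although every local model interpolates its noise.

### 3.3 Upper Bound in the Noiseless Case

For $m>m_*$, a nonlinear rule that also uses the norms $\|b^{(j)}\|$ does better. Put $k_*=n(m_*/m)^{\alpha/(2a)}$.

**Theorem 3 (upper bound II).** *Let $\sigma=0$ and $m>m_*$. The rule constructed in Section 5.1 satisfies*
$$
\sup_{f\in\mathcal F}\mathbb E\,\mathcal E(\hat\beta)\lesssim m^{-\alpha}+\frac{\min\{k_*,k_*^{2a}\}}{m\,n^{\alpha+1}}.
$$

**Corollary 2.** *For every $m\ge1$,*
$$
\mathcal M(n,m,0)\asymp
\begin{cases}
n^{-\alpha}m^{-\alpha/(\alpha+1)},&m\le m_*,\\[1mm]
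m^{-\alpha}+\dfrac{\min\{k_*,k_*^{2a}\}}{m\,n^{\alpha+1}},&m>m_*.
\end{cases}
$$

By Theorem 2 with one machine, the interpolator of the pooled noiseless data has risk $O(N^{-\alpha})$. For $m\le m_*$, every merging rule therefore loses a factor of order at least $m^{\alpha^2/(\alpha+1)}$.

### 3.4 Merging without the Covariance

For an orthogonal map $U$ of $\ell^2$, the *rotated problem* has input $UX$ and the same label $Y$. It has the same spectrum and the same regularity as the original problem.

**Theorem 4 (risk floor).** *For every $m\ge1$ there is an $f\in\mathcal F$ with the following properties.*

1. *Even with coefficients chosen by an oracle,*
$$
\mathbb E\min_{x\in\mathbb R^m}\mathcal E\Big(\sum_jx_jb^{(j)}\Big)\gtrsim n^{-\alpha}(1+m/n)^{-2a}.
$$
2. *For every merging rule there is a rotated problem on which its expected excess risk obeys the same lower bound.*

When $\sigma=0$ and $m\le n$, a single model already attains this order. In that range, no rule ignorant of the eigenbasis gains more than a constant factor from the other $m-1$ models in the worst case.

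## 4. Discussions and Comparisons

### 4.1 Discussion of the Assumptions

Assumptions 1 and 2 are the usual capacity and source conditions [2]. Up to the radius, Assumption 2 says that $f=\Sigma^\theta g$ with $\|g\|\le1$ and $\theta=\alpha/(2a)\in(0,1]$. It includes the misspecified range $\theta<1/2$, where $\beta_0$ need not belong to the Hilbert space. Gaussian designs with such spectra are a standard model for scaling laws [4, 10].

A rule that knows $\Sigma$ can simulate any amount of fresh unlabeled data. Randomization does not help because the loss is convex, so Theorem 1 covers rules that use such data. Methods that also transmit the second-moment matrices of the local samples, such as [9], receive more than the models and are outside our setting.

### 4.2 Comparisons with Related Results

Mücke et al. [13] bound the risk of the uniform average of ridgeless estimators, and Patil et al. [15] compute it in proportional asymptotics. Dobriban and Sheng [5] optimize the weights for ridge estimators under an isotropic prior on $\beta_0$ and find that they sum to more than one. For interpolators on power-law classes, Theorem 4 shows that no scalar reweighting removes the floor $n^{-\alpha}$ when $m\le n$. Theorem 2 removes it, and Theorem 1 shows that the resulting gain is the largest possible.

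The closest noiseless result is Theorem 5 of Liu and Shi [12]. For averaged ridge estimators with $\theta\le1/2$ and $m=o(N^\eta)$, it gives the rate $N^{-\alpha(1-2\eta)/2}$, which is no smaller than $(m/n)^{\alpha/2}$. Their design assumption, bounded kurtosis, is weaker than ours. For Gaussian designs, Corollary 2 gives a faster rate that decreases in $m$, together with a matching lower bound.

Unlabeled data [3] and debiasing [6] have been used before to permit more machines. Both approaches change the computation performed on the local samples. The rule (3.2) acts on finished models.

### 4.3 Related Techniques and Remaining Questions

Removing one eigendirection from the Gram matrix is the device of Bartlett et al. [1]. The proof of Theorem 3 uses a kurtosis bound to make a variance proportional to an approximation error, as in Lemma 4 of [12]. The identity $\langle b,\beta_0\rangle=\|b\|^2$ underlies extrapolated projection methods [16]. The change of variables in Lemma 4 is of the Kac–Rice type used for exact densities of estimators [22].

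Some cases remain open. When $0<\sigma^2<n^{-\alpha-1}$ and $m>m_*$, Theorems 1 and 2 hold but need not match. We do not claim that Theorem 4 is sharp for $m\gg n$. We also do not treat non-Gaussian designs or machines with different targets.

## 5. Convergence Analysis

We prove the upper bounds first. For a random variable $V$ and a number $x>0$, write $V\prec x$ if, for each $p\ge1$, we have $\|V\|_{L^p}\le C_px$ whenever $n\ge n_p$. Here $C_p$ and $n_p$ depend only on $p$ and $(a,\alpha,c_1,c_2)$. For positive $V$, write $V\approx x$ if $V\prec x$ and $1/V\prec1/x$.

By Hölder's inequality these relations may be multiplied. By Jensen's inequality, $V\approx x$ implies $\mathbb EV\asymp x$. Only finitely many moments enter the theorems, and they determine $n_0$.

Since $\gamma_k\asymp\min\{1,k/n\}^a$ for $k\ge1$ and $\alpha\le2a$, we have
$$
\|f^\sigma\|_\gamma^2\lesssim\sigma^2+n^{-\alpha}\|f\|_\alpha^2.\tag{5.1}
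$$

### 5.1 Upper Rates

Let $A_S$ be the matrix $A$ with the terms indexed by $S$ removed.

**Lemma 1.** *If $|S|\le2$ and $k\in S$, then*
$$
\|A_S^{-1}\|\prec\frac1{n\lambda},\qquad z_k^\top A_S^{-1}z_k\approx\frac1\lambda,\qquad\|A_S^{-1}z_k\|\approx\frac1{\sqrt n\,\lambda}.
$$
*Moreover, if $r^2:=\sigma^2+\sum_{l>n/2}f_l^2>0$, then $1/t\prec\sqrt n\,\lambda/r$.*

*Proof.* We have $A_S\succeq\mu_{2n+2}\Omega\Omega^\top$ for an $n\times2n$ standard Gaussian matrix $\Omega$. Inequality (A.1) and $\|z_k\|^2\approx n$ give the three upper bounds.

Let $A_>=\sum_{l>n/2}\mu_lz_lz_l^\top$. By (A.2), $\|A_>\|\prec n\lambda$. Let $P$ project onto the orthogonal complement of the vectors $z_l$ with $1\le l\le n/2$ and $l\notin S$. It is independent of $z_k$ and has rank at least $n/2$, so $\|Pz_k\|^2\approx n$. By Cauchy–Schwarz,
$$
\|Pz_k\|^4\le(z_k^\top A_S^{-1}z_k)(z_k^\top PA_SPz_k)\le(z_k^\top A_S^{-1}z_k)\,\|A_>\|\,\|Pz_k\|^2 .
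$$
Together with $\|A_S^{-1}z_k\|\ge z_k^\top A_S^{-1}z_k/\|z_k\|$, this gives the two lower bounds.

For the last claim take $S=\emptyset$. Then $Py=PAw=PA_>w$, so $t\ge\|Py\|/\|A_>\|$. Given $P$, the vector $Py$ has law $N(0,r^2P)$. ∎

**Lemma 2.** *We have $\mathbb EB_{kk}\asymp\gamma_k/\lambda$ and $0\le1-q_k\lesssim\gamma_k$. Moreover,*
$$
B_{kl}-\mathbb EB_{kl}\prec\frac{\gamma_k\gamma_l}{\sqrt n\,\lambda}\quad\text{for all }k,l\ge0,\qquad
\mathbb EB_{kl}^2\gtrsim\frac{\gamma_k^2\gamma_l^2}{n\lambda^2}\quad\text{for }k\ne l.
$$

*Proof.* Put $s_k=z_k^\top A_{\{k\}}^{-1}z_k$. Lemma 1 gives $1+\mu_ks_k\approx1/\gamma_k$. By the Sherman–Morrison formula,
$$
B_{kk}=\frac{s_k}{1+\mu_ks_k},\qquad
B_{kl}=\frac{z_k^\top A_{\{k,l\}}^{-1}z_l}{(1+\mu_ks_k)\big(1+\mu_lz_l^\top A_{\{k,l\}}^{-1}z_l\big)}\quad(k\ne l).
$$
The first identity proves the claims on $\mathbb EB_{kk}$ and on $1-q_k=\mathbb E(1+\mu_ks_k)^{-1}$.

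In the second identity, the numerator is a standard normal variable $\chi$ times $\|A_{\{k,l\}}^{-1}z_l\|$. Thus $B_{kl}=\chi V$ with $V\approx\gamma_k\gamma_l/(\sqrt n\lambda)$. This gives the off-diagonal upper bound. The lower bound follows from $(\mathbb E|\chi|)^2\le\mathbb EB_{kl}^2\cdot\mathbb EV^{-2}$.

It remains to bound the fluctuation of $B_{kk}$. Conditioning on $A_{\{k\}}$ and using the moment bound for Gaussian quadratic forms, we obtain
$$
s_k-\operatorname{tr}A_{\{k\}}^{-1}\prec\frac1{\sqrt n\,\lambda}.
$$
Removing a further column changes the trace by
$$
\operatorname{tr}A_{\{k,l\}}^{-1}-\operatorname{tr}A_{\{k\}}^{-1}
=\frac{\mu_l\|A_{\{k,l\}}^{-1}z_l\|^2}{1+\mu_lz_l^\top A_{\{k,l\}}^{-1}z_l}\prec\frac{1-\gamma_l}{n\lambda}.
$$
Reveal the columns one at a time. Since $A_{\{k,l\}}$ does not depend on $z_l$, the $l$-th martingale difference of $\operatorname{tr}A_{\{k\}}^{-1}$ obeys the same bound. As $\sum_l(1-\gamma_l)^2\lesssim n$, Burkholder's inequality yields $s_k-\bar s\prec1/(\sqrt n\lambda)$, where $\bar s=\mathbb Es_k\asymp1/\lambda$. Therefore
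$$
B_{kk}-\frac{\bar s}{1+\mu_k\bar s}=\frac{s_k-\bar s}{(1+\mu_ks_k)(1+\mu_k\bar s)}\prec\frac{\gamma_k^2}{\sqrt n\,\lambda}.
$$
Centering at the mean instead costs at most a factor of two. ∎

The next lemma shows that the fluctuation of a model is proportional to $\|f^\sigma\|_\gamma$, which is small even when $\|f\|$ is not.

**Lemma 3.** *For nonzero square-summable $h,g$, we have $\mathbb EB(h,g)=\sum_kh_kg_k\mathbb EB_{kk}$ and*
$$
B(h,g)-\mathbb EB(h,g)\prec\frac{\|h\|_\gamma\|g\|_\gamma}{\sqrt n\,\lambda},\qquad
\operatorname{Var}B(h,g)\asymp\frac{\|h\|_\gamma^2\|g\|_\gamma^2}{n\lambda^2}.
$$

*Proof.* The bound $|B(h,g)|\le\|A^{-1}\|\|z(h)\|\|z(g)\|$ gives continuity in $L^p$, so we may assume finite supports. Normalize so that $x=(\gamma_kh_k)$ and $x'=(\gamma_kg_k)$ are unit vectors. Write
$$
B(h,g)=\sum_kh_kg_kB_{kk}+\sum_{k<l}(h_kg_l+h_lg_k)B_{kl}.
$$
By Minkowski's inequality and Lemma 2, the centered first sum is $\prec1/(\sqrt n\lambda)$.

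For independent random signs $\varepsilon_k$, the array $(\varepsilon_k\varepsilon_lB_{kl})$ has the same law as $(B_{kl})$. Hence the off-diagonal terms are centered, mutually uncorrelated, and uncorrelated with the first sum. Apply Bonami's inequality to the signs and then Minkowski's inequality in $L^{p/2}$. The squared $L^p$ norm of the second sum is at most $C_pQ/(n\lambda^2)$, where
$$
Q=\sum_{k<l}(x_kx'_l+x_lx'_k)^2=1+\langle x,x'\rangle^2-2\sum_k(x_kx'_k)^2\le2 .
$$
This proves the upper bounds.

Lemma 2 also gives $\operatorname{Var}B(h,g)\gtrsim Q/(n\lambda^2)$. If $\max_k|x_kx'_k|\le1/4$, then $Q\ge1/2$ and we are done. Otherwise fix $k$ with $|x_kx'_k|>1/4$. The off-diagonal terms are uncorrelated with $\|z_k\|^2$ by sign symmetry. For the diagonal terms, use the Gaussian identity $\operatorname{Cov}(F,\|z_k\|^2)=\mathbb E[z_k^\top\nabla_{z_k}F]$. It gives
$$
\operatorname{Cov}\big(B(h,g),\|z_k\|^2\big)
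=2h_kg_k\,\mathbb E\frac{s_k}{(1+\mu_ks_k)^2}-2\mu_k\sum_{l\ne k}h_lg_l\,\mathbb EB_{kl}^2 .
$$
The first term has modulus $\gtrsim1/\lambda$. The second has modulus $\lesssim\mu_k\gamma_k^2/(n\lambda^2)\le1/(n\lambda)$. Since $\operatorname{Var}\|z_k\|^2=2n$, Cauchy–Schwarz gives the lower bound for $n\ge n_0$. ∎

**Proof of Theorem 2.** By (2.1),
$$
\bar f_k:=\frac{\sqrt{\mu_k}\,\bar b_k}{q_k}=\frac1m\sum_j\frac{B^{(j)}(e_k,f^\sigma)}{\mathbb EB_{kk}}.
$$
Lemmas 2 and 3 show that
$$
\mathbb E\bar f_k=f_k,\qquad\operatorname{Var}\bar f_k\lesssim\|f^\sigma\|_\gamma^2/N.\tag{5.2}
$$
By (5.1), the risk of (3.2) is $\lesssim D\nu_n^2/N+D^{-\alpha}$, which gives the first claim.

The plain average has squared bias $\sum_k(1-q_k)^2f_k^2\lesssim n^{-\alpha}$. Since $q_k\asymp1-\gamma_k$, its variance is $\sum_kq_k^2\operatorname{Var}\bar f_k\lesssim n\nu_n^2/N=\nu_n^2/m$. ∎

**Proof of Theorem 3.** Form two groups of $m'=\lfloor m/4\rfloor$ pairs of machines, with all pairs disjoint. From a pair $(b,b')$ compute
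$$
U_k=(b_k-b'_k)/\sqrt{\mu_k},\qquad V=\|b\|^2-\|b'\|^2 .
$$
For fixed $h\in\ell^2$, the series $\langle U,h\rangle=\sum_kU_kh_k$ converges almost surely to $B(h,f)-B'(h,f)$. By (2.1), $V=\langle U,f\rangle$. Each pair thus gives one noiseless regression sample for $f$.

For $g\in\ell^2$ define the bilinear form
$$
\Lambda_g(h,h')=2\operatorname{Cov}\big(B(h,g),B(h',g)\big).
$$
It is determined by $g$, $\Sigma$ and $n$, and $\mathbb E\langle U,h\rangle\langle U,h'\rangle=\Lambda_f(h,h')$. Lemma 3 gives
$$
\Lambda_g(h,h)\asymp\frac{\|g\|_\gamma^2\|h\|_\gamma^2}{n\lambda^2},\qquad
\langle U,h\rangle\prec\frac{\|f\|_\gamma\|h\|_\gamma}{\sqrt n\,\lambda}.\tag{5.3}
$$
In particular, linear functionals of $U$ have uniformly bounded kurtosis. The rule below returns zero when $f=0$, so assume $f\ne0$. Put $\epsilon=m^{-\alpha/2}$.

*Step 1: a pilot estimate.* Let $D=\lfloor cm'\rfloor$, with $c$ from Lemma 7. On the first group, regress $V$ on $U_1,\dots,U_D$, and let $g^\circ$ be the minimum-norm least-squares solution. Let $g$ be the point of $\mathcal F$ nearest to $g^\circ$ in $\|\cdot\|_\gamma$. It is supported on the first $D$ coordinates.

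The fitted values are an orthogonal projection of the responses. Summing over the first group, we get
$$
\sum\langle U,g^\circ-f_{\le D}\rangle^2\le\sum\langle U,f_{>D}\rangle^2 .
$$
Outside an event of probability $2e^{-cm'}$, Lemma 7 bounds the left side below by $\frac{m'}2\Lambda_f(g^\circ-f_{\le D},g^\circ-f_{\le D})$. On the exceptional event we still have $\|g-f\|_\gamma\le2$. Projection onto the convex set $\mathcal F$ does not increase the distance to $f$, and $\|f_{>D}\|\lesssim\epsilon$. Thus (5.3) gives
$$
\eta:=\|d\|_\gamma/\epsilon\prec1,\qquad d:=f-g.
$$

*Step 2: the rule.* Let $r=\|g\|_\gamma$ and $T=\{1\le k\le n:\gamma_k^2r^2\ge n\epsilon^2\}$. For $k\in T$, (5.3) and the Riesz theorem provide $\psi_k\in\ell^2$ with $\Lambda_g(\psi_k,h)=h_k$ for all $h$. Compute $\bar f_k$ as in (5.2) from the machines of the second group only. Set
$$
\hat f_k=\begin{cases}
g_k+\frac1{m'}\sum\langle U,\psi_k\rangle\big(V-\langle U,g\rangle\big),&k\in T,\\
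\bar f_k,&k\le n,\ k\notin T,\\
g_k,&k>n,
\end{cases}
$$
where the sum runs over the second group. The merged model is $\hat\beta=\Sigma^{-1/2}\hat f$.

*Step 3: the error.* Condition on the first group and put
$$
v_k=\min\Big\{\frac{n^{-\alpha}}N,\ \frac{\epsilon^2}{m\gamma_k^2}\Big\}.
$$
The coordinates $k>n$ contribute at most $4\eta^2\epsilon^2$, since $\gamma_k\ge1/2$ there. For $k\le n$ outside $T$,
$$
\|f\|_\gamma^2\le2r^2+2\eta^2\epsilon^2\le2(1+\eta^2)n\epsilon^2/\gamma_k^2 .
$$
By (5.1) and (5.2), such a coordinate has mean squared error $\lesssim(1+\eta^2)v_k$.

Now suppose $T\ne\emptyset$. Then $r\ge\epsilon$ and $\|f\|_\gamma\le(1+\eta)r$. For a unit vector $x\in\mathbb R^T$, the sequence $\psi=\sum_{k\in T}x_k\gamma_k\psi_k$ satisfies $\Lambda_g(\psi,\psi)\le\|\psi\|_\gamma$. Hence
$$
\|\psi\|_\gamma\lesssim n\lambda^2/r^2.\tag{5.4}
$$
The conditional bias of $\hat f_k$ is $\beta_k^\circ:=(\Lambda_f-\Lambda_g)(\psi_k,d)$. By bilinearity,
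$$
(\Lambda_f-\Lambda_g)(\psi,d)=2\operatorname{Cov}\big(B(\psi,d),B(d,f)\big)+2\operatorname{Cov}\big(B(\psi,g),B(d,d)\big).
$$
Lemma 3 and (5.4) bound its modulus by a constant times $\eta^2(2+\eta)\epsilon^2/r$. Taking the supremum over $x$ and using the definition of $T$, we find
$$
\sum_{k\in T}(\beta_k^\circ)^2\le\frac{r^2}{n\epsilon^2}\sum_{k\in T}(\gamma_k\beta_k^\circ)^2\lesssim(1+\eta)^6\epsilon^2 .
$$
By Cauchy–Schwarz, (5.3) and (5.4), the conditional variance of $\hat f_k$ is at most
$$
\frac1{m'}\mathbb E\big[\langle U,\psi_k\rangle^2\langle U,d\rangle^2\big]
\lesssim\frac{\|f\|_\gamma^4\|d\|_\gamma^2}{m\,r^4\gamma_k^2}
\le(1+\eta)^6\frac{\epsilon^2}{m\gamma_k^2}\lesssim(1+\eta)^6v_k .
$$
The last step uses $\epsilon^2/(m\gamma_k^2)\le r^2/N\lesssim n^{-\alpha}/N$, which holds because $k\in T$ and $g\in\mathcal F$.

Taking expectations gives a risk $\lesssim m^{-\alpha}+\sum_{k\le n}v_k$. Finally,
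$$
v_k\asymp\frac{\min\{1,(k_*/k)^{2a}\}}{m\,n^{\alpha+1}},\qquad\sum_{k\ge1}\min\{1,(k_*/k)^{2a}\}\lesssim\min\{k_*,k_*^{2a}\}.\qquad∎
$$

### 5.2 Minimax Lower Rates

Without noise, each model satisfies an exact equation involving $f$, so a direct comparison of two fixed targets gives no useful bound. We will hide these equations by moving a random nuisance parameter in a direction that depends on the observations. This requires the likelihood of one model.

**Lemma 4 (exact likelihood).** *Let $\sigma>0$ and let $f$ be finitely supported. With respect to Lebesgue measure on $(0,\infty)$ times the standard Gaussian product measure, the pair $(t,\zeta)$ in (2.2) has density*
$$
p_f(t,\zeta)=C(t,\zeta)\exp\Big(-\frac{\langle\zeta,\rho\rangle^2}{2\sigma^2}\Big)\,
\frac{\sigma^2+\langle\rho,W\rho\rangle}{(\sigma^2+\|\rho\|^2)^{(n+1)/2}},\qquad\rho=f-t\Sigma\zeta .
$$
*The factor $C>0$ and the operator $W=W(\zeta)$ do not depend on $f$. Moreover, $0\preceq W\preceq I$ and*
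$$
\langle\rho,W\rho\rangle\ge\inf_{|S|=n}\sum_{l\notin S}\rho_l^2 .
$$
*The density is unchanged if the signs of $f_k$ and $\zeta_k$ are reversed together.*

*Proof.* Let $Z$ have columns $z_k$, $k\ge1$, and rows $Z_1,\dots,Z_n$. Let $\varphi$ be the $N(0,\sigma^2)$ density. Given $Z$, the vector $w=A^{-1}y$ has density $\det A\prod_i\varphi((Aw-Zf)_i)$. For measurable $F\ge0$, it follows that
$$
\mathbb EF(t,\zeta)=\int_{\mathbb R^n}\mathbb E\Big[F\Big(\|w\|,\frac{Z^\top w}{\|w\|}\Big)\det A\prod_i\varphi\big((Aw-Zf)_i\big)\Big]dw .
$$
The law of $Z$ is invariant under left multiplication by an orthogonal matrix, so the integrand depends only on $t=\|w\|$. Take $w=(t,0,\dots,0)^\top$. Then $\zeta=Z_1$ and $Aw-Zf=-Z\rho$, whence
$$
\mathbb EF(t,\zeta)=|\mathbb S^{n-1}|\int_0^\infty t^{n-1}\,
\mathbb E\Big[F(t,Z_1)\,\varphi(\langle Z_1,\rho\rangle)\det A\prod_{i\ge2}\varphi(\langle Z_i,\rho\rangle)\Big]dt .
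$$

Condition on $Z_1=\zeta$ and put $s^2=\sigma^2+\|\rho\|^2$. For each $i\ge2$, the weight $\varphi(\langle Z_i,\rho\rangle)$ has mean $(2\pi s^2)^{-1/2}$. After normalization it changes the law of $Z_i$ to $N(0,I-\rho\rho^\top/s^2)$.

By Cauchy–Binet and monotone convergence, $\det A=\sum_{|S|=n}\mu_S\det(Z_S)^2$. Here $\mu_S=\prod_{l\in S}\mu_l$, and $Z_S$ consists of the columns in $S$. Consider an $n\times n$ matrix with first row $x$ and other rows independent $N(0,\Gamma)$. Whitening shows that its expected squared determinant is $(n-1)!\,\det\Gamma\cdot x^\top\Gamma^{-1}x$. Taking $x=\zeta_S$ and $\Gamma=I-\rho_S\rho_S^\top/s^2$ gives
$$
\frac{(n-1)!}{s^2}\Big[\big(\sigma^2+\|\rho_{S^c}\|^2\big)\|\zeta_S\|^2+\langle\rho_S,\zeta_S\rangle^2\Big].
$$
The sum $H=\sum_S\mu_S\|\zeta_S\|^2$ is positive and at most $\langle\zeta,\Sigma\zeta\rangle(\operatorname{tr}\Sigma)^{n-1}<\infty$ almost surely. The formula therefore holds with $C$ proportional to $t^{n-1}H$ and
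$$
W=\sum_{|S|=n}\frac{\mu_S\|\zeta_S\|^2}{H}\Big(P_{S^c}+\frac{\zeta_S\zeta_S^\top}{\|\zeta_S\|^2}\Big),
$$
where $P_{S^c}$ is the coordinate projection. This is an average of orthogonal projections, and the remaining claims follow from the displayed expression. ∎

Let $K=4(n+m)$. Let $I_1$, $I_2$ and $I_3$ consist of the first $4n$, $K$ and $D$ positive integers congruent to $1$, $2$ and $3$ modulo $4$, respectively.

**Lemma 5.** *For any fixed $f$, the Gram matrix $G$ of $\zeta^{(1)}_{I_2},\dots,\zeta^{(m)}_{I_2}$ is almost surely invertible, and $(G^{-1})_{jj}\prec1/K$. For $x\in\mathbb R^m$, the vector $h(x)=-\sum_j(G^{-1}x)_j\zeta^{(j)}_{I_2}$ satisfies*
$$
\langle h(x),\zeta^{(j)}\rangle=-x_j\quad\text{for all }j,\qquad\|h(x)\|^2=x^\top G^{-1}x .
$$

*Proof.* Fix $j$ and condition on the other machines. Choose a $K\times(K-m)$ matrix $O$ with orthonormal columns orthogonal to their vectors. We have $\zeta^{(j)}_{I_2}=(Z^{(j)}_{I_2})^\top u$ for a unit vector $u$. Its distance to the span of the other vectors is therefore at least the least singular value of $Z^{(j)}_{I_2}O$.

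This is an $n\times(K-m)$ standard Gaussian matrix, and $K-m\ge\max\{2n,K/2\}$. Since $(G^{-1})_{jj}$ is the inverse squared distance, (A.1) proves the first claim. The identities for $h(x)$ follow from its definition. ∎

**Proof of Theorem 1.** Suppose first that $\sigma>0$.

*Step 1: the prior.* Let $c_0=4^{-\alpha}/24$, $\tau^2=c_0K^{-\alpha-1}$ and $0<\delta^2\le c_0D^{-\alpha-1}$. Draw
$$
f=\sqrt{c_0}\,n^{-\alpha/2}e_{4n}+v+\delta\sum_{k\in I_3}\iota_ke_k ,
$$
where $v\sim N(0,\tau^2I)$ on $\mathbb R^{I_2}$ and the $\iota_k$ are independent fair bits. Then $\mathbb E\|f\|_\alpha^2\le1/8$, so $\mathbb P(f\notin\mathcal F)\le1/8$. Also $\|f\|_\alpha\prec1$ for any fixed values of the bits.

Fix $k\in I_3$ and all bits except $\iota_k$. Let $P_0$ and $P_1$ be the laws of the $m$ models for $\iota_k=0$ and $\iota_k=1$, with $v$ integrated out. Expectations in Steps 2 and 3 are taken with $\iota_k=0$.

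*Step 2: moment bounds.* Because of the coordinate $4n$, Lemma 1 gives $1/t_j\prec\sqrt n\lambda/\nu_n$. Since $f_k=0$, Lemma 3 and (5.1), applied conditionally on $v$, yield
$$
x_j:=\zeta_k^{(j)}=B^{(j)}(e_k,f^\sigma)/t_j\prec\gamma_k.\tag{5.5}
$$
Define
$$
\Delta_j=t_j^2\min_{S\subset I_1,\,|S|=3n}\ \sum_{l\in S}\mu_l^2\big(\zeta_l^{(j)}\big)^2 .
$$
Then $\Delta_j\ge t_j^2\mu_{16n}^2s_*^2$, where $s_*$ is the minimum over these sets $S$ of the least singular value of $Z_S^{(j)}$. There are at most $16^n$ such sets, so (A.1) gives $\mathbb P(s_*\le u\sqrt{3n})\le(8eu)^{2n}$. Consequently,
$$
1/\Delta_j\prec1/\nu_n^2.\tag{5.6}
$$

Reverse the sign of the column $z_k$ on machine $j$ alone. Since $f_k=0$, this reverses $x_j$ and preserves $G$, every $\Delta_i$ and the other entries of $x$. The off-diagonal terms of $x^\top G^{-1}x$ therefore have mean zero, also after division by $\Delta_i$. They are integrable by Lemma 5 and (5.5)–(5.6). Hölder's inequality now gives
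$$
\mathbb E\|h(x)\|^2\lesssim\frac{m\gamma_k^2}K,\qquad
\mathbb E\frac{\|h(x)\|^2}{\Delta_i}\lesssim\frac{m\gamma_k^2}{K\nu_n^2}\le\frac1{\nu_n^2}.\tag{5.7}
$$

*Step 3: the divergence.* Let $h$ be either $0$ or $h(x)$. In both cases $h$ is a function of the observations $(t_j,\zeta^{(j)})_j$. Write $\pi$ for the density of $v$, and $f(v)$ for the target with $\iota_k=0$. For real $u$, put
$$
Q_u=\pi(v+uh)\prod_{j=1}^mp_{f(v)+u(e_k+h)}\big(t_j,\zeta^{(j)}\big),\qquad\Phi(u)=-\log Q_u .
$$
Integrate first over $v$ and substitute $v+uh$ for $v$. This shows that $Q_u$ is a joint probability density for $v$ and the observations. It also shows that the models have law $P_0$ under $Q_0$ and law $P_1$ under $Q_\delta$.

Reversing all the signs $\zeta_k^{(j)}$ together sends $h$ to $-h$. By Lemma 4 it exchanges $Q_u$ and $Q_{-u}$. Hence $\mathrm{KL}(Q_0\|Q_\delta)=\mathrm{KL}(Q_0\|Q_{-\delta})$, and data processing gives
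$$
\mathrm{KL}(P_0\|P_1)\le\tfrac12\mathbb E\big[\Phi(\delta)+\Phi(-\delta)-2\Phi(0)\big]\le\frac{\delta^2}2\,\mathbb E\sup_u\Phi''(u).\tag{5.8}
$$

Since $0\preceq W\preceq I$, the second derivative of
$$
\rho\mapsto\frac{n+1}2\log(\sigma^2+\|\rho\|^2)-\log(\sigma^2+\langle\rho,W\rho\rangle)
$$
in a direction $g$ is at most
$$
\frac{(n+1)\|g\|^2}{\sigma^2+\|\rho\|^2}+\frac{4\langle g,W\rho\rangle^2}{(\sigma^2+\langle\rho,W\rho\rangle)^2}
\le\frac{(n+5)\|g\|^2}{\langle\rho,W\rho\rangle}.
$$
For every $u$, the target $f(v)+u(e_k+h)$ vanishes on $I_1$. Lemma 4 then gives $\langle\rho,W\rho\rangle\ge\Delta_j$ on machine $j$. Therefore
$$
\Phi''(u)\le\frac{\|h\|^2}{\tau^2}+\frac1{\sigma^2}\sum_j\langle\zeta^{(j)},e_k+h\rangle^2+(n+5)\sum_j\frac{1+\|h\|^2}{\Delta_j}.
$$
The first term vanishes for $h=0$, and the second vanishes for $h=h(x)$. Taking the better choice and using (5.5)–(5.8), we obtain
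$$
\mathrm{KL}(P_0\|P_1)\lesssim\delta^2\Big(\frac N{\nu_n^2}+m\gamma_k^2\min\{\sigma^{-2},K^\alpha\}\Big).\tag{5.9}
$$
As $\sigma\downarrow0$, each model converges almost surely in $\ell^2$ to its noiseless version. Relative entropy is jointly lower semicontinuous under weak convergence, so (5.9) also holds at $\sigma=0$.

*Step 4: conclusion.* For $k\in I_3$ we have $\gamma_k\lesssim\min\{1,D/n\}^a$. The minimum in (5.9) is $\lesssim\nu_n^{-2}$ if $m\le n$, and $\lesssim\nu_m^{-2}$ otherwise. Take $\delta^2$ to be a small constant divided by the denominator in (3.1). Then $\mathrm{KL}(P_0\|P_1)\le1/8$, and Pinsker's inequality bounds the total variation distance by $1/4$.

For any rule and any $k\in I_3$, the event $|\sqrt{\mu_k}\hat\beta_k-f_k|\ge\delta/2$ thus has probability at least $3/8$ under the prior. Its intersection with $\{f\in\mathcal F\}$ has probability at least $1/4$. Summing over $k\in I_3$ gives $\mathcal M\ge D\delta^2/16$. ∎

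**Proof of Corollaries 1 and 2.** Under either hypothesis of Corollary 1 we have $\nu_n^2\le2n\nu_m^2$. The third term in the denominator of (3.1) is then at most twice the second. The choice $D=\lceil(N/\nu_n^2)^{1/(\alpha+1)}\rceil$ matches Theorem 2. This also proves the first case of Corollary 2.

Now let $\sigma=0$ and $m>m_*$, so that $n^{\alpha+1}<m^\alpha$. The choice $D=m$ gives $\mathcal M\gtrsim m^{-\alpha}$. For $D=\lceil k_*\rceil\le n$, the denominator in (3.1) is of order $mn^{\alpha+1}(D/k_*)^{2a}$. This gives
$$
\mathcal M\gtrsim\frac{\min\{k_*,k_*^{2a}\}}{mn^{\alpha+1}}.
$$
The two bounds together match Theorem 3. ∎

**Proof of Theorem 4.** Recall that $q_k\asymp\mu_k/(\lambda+\mu_k)$. Put $k=4n$ and $l=4Ln$, where the integer $L$ is a constant large enough that $q_l\le q_k/2$. Let
$$
f=\delta(e_k+e_l),\qquad\delta^2=l^{-\alpha}/2,\qquad g^\circ=q_ke_l-q_le_k .
$$
Then $f\in\mathcal F$, $\|g^\circ\|^2\le2$ and $\langle g^\circ,f\rangle=\delta(q_k-q_l)\gtrsim n^{-\alpha/2}$. Also $\mathbb EB(\Sigma g^\circ,f^\sigma)=0$. Lemmas 1 and 3 therefore give
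$$
x_j:=\langle g^\circ,\Sigma\zeta^{(j)}\rangle=B^{(j)}(\Sigma g^\circ,f^\sigma)/t_j\prec\lambda .
$$

Reverse all columns indexed by $I_2$ on machine $j$. This preserves $x$ and changes the signs of the off-diagonal entries in row and column $j$ of $G^{-1}$. As in (5.7), it follows that $\mathbb E\|h(x)\|^2\lesssim m\lambda^2/K$. The vector $g=g^\circ+\Sigma^{-1}h(x)$ thus satisfies
$$
\langle g,\Sigma^{1/2}b^{(j)}\rangle=0\ \text{ for all }j,\qquad\langle g,f\rangle=\langle g^\circ,f\rangle,\qquad
\mathbb E\|g\|^2\lesssim1+\frac{\lambda^2}{\mu_{4K}^2}\lesssim\Big(1+\frac mn\Big)^{2a}.
$$
It is supported on the first $M=\max\{l,4K\}$ coordinates. Suppose that a random $\beta$ agrees on these coordinates with a linear combination of the models. Then $\mathcal E(\beta)\ge\langle g^\circ,f\rangle^2/\|g\|^2$, and Jensen's inequality gives
$$
\mathbb E\,\mathcal E(\beta)\gtrsim n^{-\alpha}(1+m/n)^{-2a}.\tag{5.10}
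$$
This proves the first claim.

For the second claim, let $U$ be an independent Haar orthogonal map on the first $M$ coordinates, extended by the identity. The rotated problem has models $Ub^{(j)}$. A rule $\hat\beta$ incurs the loss $\mathcal E(\psi)$ on it, where $\psi=U^{-1}\hat\beta(Ub^{(1)},\dots,Ub^{(m)})$.

Let $R$ be the reflection of $\mathbb R^M$ that fixes the span of the truncated models and negates its orthogonal complement, again extended by the identity. Given the models, $UR$ has the same law as $U$, and $URb^{(j)}=Ub^{(j)}$. Hence $R\psi$ has the same law as $\psi$. By convexity,
$$
\mathbb E\,\mathcal E(\psi)\ge\mathbb E\,\mathcal E\big((\psi+R\psi)/2\big).
$$
The bound (5.10) applies to this midpoint. It therefore holds on average over $U$, and so for some $U$. ∎

## Appendix

The following lemma follows from Propositions 10.1, 10.3 and 10.4 of [7]. The infinite sum is obtained by monotone convergence.

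**Lemma 6.** *If $\Omega$ is an $n\times L$ standard Gaussian matrix with $L\ge2n\ge8$, then its least singular value satisfies*
$$
\mathbb P\big(s_{\min}(\Omega)\le u\sqrt L\big)\le(2eu)^{L-n},\qquad u>0.\tag{A.1}
$$
*For independent standard Gaussian $z_l\in\mathbb R^n$, summable $\omega_l\ge0$ and $p\ge1$,*
$$
\Big(\mathbb E\Big\|\sum_l\omega_lz_lz_l^\top\Big\|^p\Big)^{1/p}\le C_p\Big(n\max_l\omega_l+\sum_l\omega_l\Big).\tag{A.2}
$$

The next lemma is a special case of the main lower-tail bound of [14].

**Lemma 7.** *Let $U^{(1)},\dots,U^{(m')}$ be independent copies of $U\in\mathbb R^D$, and suppose that $\mathbb E\langle U,h\rangle^4\le\kappa(\mathbb E\langle U,h\rangle^2)^2<\infty$ for all $h$. There is $c>0$, depending only on $\kappa$, such that $D\le cm'$ implies*
$$
\mathbb P\Big(\frac1{m'}\sum_iU^{(i)}U^{(i)\top}\succeq\frac12\mathbb EUU^\top\Big)\ge1-2e^{-cm'} .
$$

We also used three classical moment inequalities, valid for $p\ge2$.

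- Burkholder's inequality gives $\|\sum_ld_l\|_{L^p}^2\le C_p\sum_l\|d_l\|_{L^p}^2$ for martingale differences $d_l$.
- Bonami's inequality gives $\|F\|_{L^p}\le(p-1)\|F\|_{L^2}$ for a quadratic polynomial $F$ in independent signs.
- For standard Gaussian $z$ and symmetric $M$, we have $\|z^\top Mz-\operatorname{tr}M\|_{L^p}\le C_p\|M\|_{\mathrm{HS}}$.

## References

[1] P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

[2] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.

[3] X. Chang, S.-B. Lin and D.-X. Zhou. Distributed semi-supervised learning with kernel ridge regression. *JMLR*, 2017.

[4] H. Cui, B. Loureiro, F. Krzakala and L. Zdeborová. Generalization error rates in kernel regression: the crossover from the noiseless to noisy regime. *NeurIPS*, 2021.

[5] E. Dobriban and Y. Sheng. WONDER: weighted one-shot distributed ridge regression in high dimensions. *JMLR*, 2020.

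[6] J. Lee, Q. Liu, Y. Sun and J. Taylor. Communication-efficient sparse regression. *JMLR*, 2017.

[7] N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[8] G. Ilharco et al. Editing models with task arithmetic. *ICLR*, 2023.

[9] X. Jin, X. Ren, D. Preoţiuc-Pietro and P. Cheng. Dataless knowledge fusion by merging weights of language models. *ICLR*, 2023.

[10] L. Lin, J. Wu, S. Kakade, P. Bartlett and J. Lee. Scaling laws in linear regression: compute, parameters, and data. *NeurIPS*, 2024.

[11] S.-B. Lin, X. Guo and D.-X. Zhou. Distributed learning with regularized least squares. *JMLR*, 2017.

[12] J. Liu and L. Shi. Statistical optimality of divide and conquer kernel-based functional linear regression. arXiv preprint, 2022.

[13] N. Mücke, E. Reiss, J. Rungenhagen and M. Klein. Data-splitting improves statistical performance in overparameterized regimes. *AISTATS*, 2022.

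[14] R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 2016.

[15] P. Patil, J.-H. Du and A. Kuchibhotla. Bagging in overparameterized learning: risk characterization and risk monotonization. *JMLR*, 2023.

[16] G. Pierra. Decomposition through formalization in a product space. *Math. Programming*, 1984.

[17] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] Y. Wang et al. Model merging scaling laws in large language models. arXiv preprint, 2025.

[19] M. Wortsman et al. Model soups: averaging weights of multiple fine-tuned models improves accuracy without increasing inference time. *ICML*, 2022.

[20] P. Yadav, D. Tam, L. Choshen, C. Raffel and M. Bansal. TIES-Merging: resolving interference when merging models. *NeurIPS*, 2023.

[21] Y. Zhang, J. Duchi and M. Wainwright. Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. *JMLR*, 2015.

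[22] I. Skovgaard. On the density of minimum contrast estimators. *Ann. Statist.*, 1990.
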